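\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\widehat{R}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\Nh}{\widehat{N}}
\newcommand{\Th}{\widehat{\Theta}}
\newcommand{\nF}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\step}[1]{\medskip\noindent\emph{Step~#1:}}

\title{Lower Bounds for Robust Deep Learning with Weight Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep learning with robust loss functions is known to attain the rate $n^{-1/2}$ when weight decay is imposed as a constraint. In practice, weight decay is a penalty. We show that the penalized version has the exact worst-case rate $n^{-1/(l+1)}$, where $l\geq2$ is the number of hidden ReLU layers. The lower bound holds simultaneously for all tuning parameters and all local minimizers, at every width, and for the absolute-deviation, Huber, Cauchy, and Tukey losses. For global minimizers, a slowdown of this kind occurs even with two-dimensional Gaussian inputs, Gaussian noise, and any nonzero true network.
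\end{abstract}

\section{Introduction}

Neural networks are often protected against flawed data by two devices: a Lipschitz-continuous loss and weight decay \citep{Krogh91}. \citet{Lederer20} justifies this combination. Under second-moment assumptions alone, he shows that empirical-risk minimization over networks with bounded Frobenius norms competes with every network in that class up to an error of order $n^{-1/2}$.

Two things separate this guarantee from practice. Weight decay is usually implemented as a penalty on the squared weights rather than as a constraint, and training cannot be expected to find more than a local minimizer. The second point is raised as a limitation in \citet[Section~5]{Lederer20}. The first can look like a formality, because constraints and penalties generate the same estimators in convex problems.

There are signs that it is more than a formality. With $l$ hidden layers, the penalty grows only like the power $2/(l+1)$ of the network's scale \citep{Neyshabur15}, and \citet{Liu20} argue that this makes it a weak regularizer. In deep linear networks, the global minimizers are of ridge type and jump to zero at a critical tuning parameter \citep{Ziyin22,ZiyinUeda22}, and the local minimizers correspond to those of a quasi-norm penalty \citep{WangJacot23}; see \citet{Ergen21} for related structural results on global minimizers. But these works do not determine statistical rates, and the rates that we know of are favorable. \citet{Taheri21} obtain $n^{-1/2}$ up to logarithms with a penalty that is linear in the scale, and \citet{ZhangWang23} obtain rates that improve with depth for weight decay on sums of narrow networks. Lower bounds for nonconvex penalties, such as the one of \citet{Zhang17} for sparse regression, typically exhibit \emph{one} bad local minimizer and leave open whether another one is good.

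In this paper, we show that the guarantee of \citet{Lederer20} does not extend to the penalty, and we determine what replaces it. We construct data for which \emph{every} local minimizer, for \emph{every} tuning parameter, is either zero or worse than zero. The resulting lower bound is of order $n^{-1/(l+1)}$, and we match it with an upper bound. The rate is thus $n^{-1/3}$ for two hidden layers and $n^{-1/10}$ for nine, and neither validation nor a lucky initialization can improve it. To our knowledge, this is the first sharp rate for the best local minimizer of deep weight decay. We also show that global minimizers are slow on fixed, low-dimensional, Gaussian data.

\paragraph{Outline of the paper}
Section~\ref{sec:general} gives a condition that all local minimizers satisfy on orthogonal inputs. Section~\ref{sec:limits} states the lower bounds and the matching upper bound. Section~\ref{sec:proofs} contains the proofs. Section~\ref{sec:discussion} describes the scope of the results.

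\section{General Stability Condition}\label{sec:general}

This section shows that a local minimizer cannot spend most of its norm on data that it fits only weakly. This fact drives our main lower bound.

We begin with the framework. The data $(y_1,x_1),\dots,(y_n,x_n)\in\R\times\R^d$ are i.i.d.\ copies of $(y,x)$. As in \citet{Lederer20}, the networks are
\[
f_\Theta(x):=\Theta^l\bigl(\Theta^{l-1}\cdots(\Theta^0x)_+\cdots\bigr)_+\,,
\]
where $\Theta=(\Theta^l,\dots,\Theta^0)$ is a tuple of matrices, $(\cdot)_+$ is the coordinatewise ReLU, and the output is real-valued. The widths of the $l$ hidden layers are arbitrary unless stated otherwise. The risk and the empirical risk for a loss function $h$ are
\[
R(f):=E\,h\bigl(y-f(x)\bigr)\qquad\text{and}\qquad\Rn(f):=\frac1n\sum_{i=1}^nh\bigl(y_i-f(x_i)\bigr)\,.
\]
We study the local minimizers, strict or not, of
\begin{equation}\label{objective}
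\Theta\ \mapsto\ \Rn(f_\Theta)+\sum_{j=0}^l\lambda_j\nF{\Theta^j}^2\,,\qquad\lambda_0,\dots,\lambda_l\in(0,\infty)\,.
\end{equation}

\begin{definition}[Admissible loss]
A loss $h:\R\to[0,\infty)$ is \emph{admissible} if it is even, $c_h$-Lipschitz, and nondecreasing on $[0,\infty)$ with $h(0)=0$, and if there is a $y_0\in(0,1]$ such that, on $(0,y_0]$, it is twice continuously differentiable and $h'$ is positive, nondecreasing, and concave. It is \emph{normalized} if $y_0=1$ and $h'(1)=1$.
\end{definition}

\noindent
The absolute-deviation, Huber, Cauchy, and Tukey biweight losses are all admissible: for small $z>0$, their derivatives are proportional to $1$, $z$, $z/(1+k^2z^2)$, and $z(1-z^2/k^2)^2$, respectively.

We next describe how a normalized loss trades off against a quadratic penalty. For $r>0$, let
\[
w(r):=\operatorname*{arg\,min}_{\omega\in[0,1]}\bigl\{r\,h(1-\omega)+\omega^2/2\bigr\}\,,
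\]
and let $q(r)$ be the right derivative of $\log w(r)$ with respect to $\log r$. Put $r_*:=1/h'(0+)\in(0,\infty]$. On $(0,r_*)$, the function $w$ is the inverse of $\omega\mapsto\omega/h'(1-\omega)$, so that
\[
q(r)=\biggl(1+w(r)\,\frac{h''(1-w(r))}{h'(1-w(r))}\biggr)^{-1}\,.
\]
On $[r_*,\infty)$, we have $w=1$ and $q=0$. Since $h''/h'$ is nonnegative and nonincreasing on $(0,1]$, we find that
\begin{equation}\label{wq}
\begin{gathered}
w\text{ is continuous and nondecreasing},\qquad q\text{ is nonincreasing},\qquad0\leq q\leq1\,,\\
w(r)\leq r\,,\qquad\lim_{r\to0}w(r)/r=\lim_{r\to0}q(r)=1\,.
\end{gathered}
\end{equation}

We call a sample \emph{orthogonal} if all $y_i\in\{0,1\}$ and all $x_i\in\{0,\sigma_1e_1,\dots,\sigma_de_d\}$, where the $\sigma_k$ are positive numbers and the $e_k$ are the standard basis vectors. Let $n_k$ be the number of observations with input $\sigma_ke_k$, and let $m_k$ be the number of those with output~$1$. A coordinate $k$ is \emph{pure} if $m_k=n_k\geq1$.

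\begin{theorem}[General stability condition]\label{stability}
Consider a normalized admissible loss, an orthogonal sample, and a local minimizer $\Theta\neq0$ of~\eqref{objective}. Write $v_k:=f_\Theta(e_k)$. There is a $\mu\in(0,\infty)$ such that, with $r_k:=\sigma_k^2m_k/(n\mu)$,
\begin{equation}\label{fits}
0\leq\sigma_kv_k\leq\min\{1,r_k\}\ \text{ for all }k\,,\qquad\sigma_kv_k=w(r_k)\ \text{ for all pure }k\,,
\end{equation}
and
\begin{equation}\label{stable}
2\sum_{k\text{ pure}}q(r_k)\,v_k^2\ \leq\ \Bigl(1+\frac1l\Bigr)\sum_{k=1}^dv_k^2\,.
\end{equation}
\end{theorem}

\noindent
Display~\eqref{fits} says that the network acts like a ridge estimator with an effective tuning parameter~$\mu$. For global minimizers of linear networks with the least-squares loss, this form is known from \citet{Ziyin22}. Display~\eqref{stable} restricts the values of $\mu$ that can occur. It is void for $l=1$ but not for $l\geq2$, and it does not involve $\lambda_0,\dots,\lambda_l$.

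\begin{example}[Absolute deviation]
For $h(z)=|z|$, we have $w(r)=\min\{r,1\}$ and $q(r)=1\{r<1\}$. If all coordinates are pure, \eqref{stable} states that a fraction of at least $(l-1)/(2l)$ of $\sum_kv_k^2$ comes from coordinates that are fitted exactly. Hence, if the partly fitted coordinates exceed their share for a whole range of~$\mu$, no tuning can reach that range.
\end{example}

\section{Limits for Robust Deep Learning}\label{sec:limits}

We now turn the stability condition into statements about the risk. Our benchmark is the constrained estimator $\widetilde f_b$, which minimizes $\Rn(f_\Theta)$ over
\[
\mathcal M_b:=\Bigl\{\Theta\,:\,\max_{j}\nF{\Theta^j}\leq b\Bigr\}\,.
\]
\citet[Section~3]{Lederer20} proves that for every oracle $f^*=f_{\Theta^*}$ with $\Theta^*\in\mathcal M_b$ and every $t\in(0,1/2)$, with probability at least $1-t$,
\begin{equation}\label{source}
R(\widetilde f_b)\leq R(f^*)+a_0c_h\,\frac{b^{l+1}(l+1)\sqrt{E\|x\|_2^2}+\sqrt{E(y-f^*(x))^2}}{\sqrt n\,t}\,,
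\end{equation}
where $a_0$ is a numerical constant. Our main result excludes such a bound for~\eqref{objective}.

\begin{theorem}[Lower bound for all local minimizers]\label{lower}
For every admissible loss $h$, there is a constant $a>0$, depending only on $h$, with the following property. For all $l\geq2$, $t\in(0,1)$, and $n\geq n_0(h,l,t)$, there is a distribution of $(y,x)$ on $[0,1]\times\R^{2n}$ with $E\|x\|_2^2\leq1$ such that, whatever the widths:
\begin{enumerate}
\item[(i)] For every $b\in[1,n^{1/(2l+2)}]$, there is an oracle $f^*=f_{\Theta^*}$ with $\Theta^*\in\mathcal M_b$ and
\[
R(f^*)\leq R(0)-a\,b^2n^{-1/(l+1)}\,.
\]
\item[(ii)] With probability at least $1-t$, for all $\lambda_0,\dots,\lambda_l\in(0,\infty)$ simultaneously, every local minimizer $\Th\neq0$ of~\eqref{objective} satisfies $R(f_{\Th})\geq R(0)+a$.
\end{enumerate}
In particular, on the event in (ii), every local minimizer satisfies
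\[
R(f_{\Th})\geq R(f^*)+a\,b^2n^{-1/(l+1)}\,.
\]
\end{theorem}

\noindent
The tuning parameters and the local minimizer may thus be selected with full knowledge of the sample and the distribution. Heavy tails play no role: the outputs take two values, and the inputs have norm at most $2^{l+1}\sqrt{\log n}$. The data combine a small fraction of corrupted outputs with noiseless signals of many different strengths. The strengths are arranged such that \eqref{stable} fails until $\mu$ is so small that the network reproduces a fixed part of the corruptions.

The next result shows that the dependence on both $n$ and $b$ is exact.

\begin{theorem}[Matching upper bound]\label{upper}
Let $h\geq0$ be $c_h$-Lipschitz with $h(0)=0$, let $l\geq2$ and $t\in(0,1)$, and assume that $E\|x\|_2^2\leq s_x^2$ and $E|y|\leq s_y$, where $c_h,s_x,s_y\in(0,\infty)$. Set $\lambda_0=\dots=\lambda_l:=\kappa/(l+1)$ with
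\[
\kappa:=\frac{54\,c_hs_y}{t}\biggl(\frac{s_x^2}{s_y^2\,n}\biggr)^{1/(l+1)}\,.
\]
Then, with probability at least $1-t$, every global minimizer $\Th$ of~\eqref{objective} satisfies
\[
R(f_{\Th})\leq R(f_{\Theta^*})+2\kappa b^2\qquad\text{for all }b>0\text{ and }\Theta^*\in\mathcal M_b\,.
\]
\end{theorem}

\noindent
For a fixed loss and confidence level, and for data with second moments at most one, the worst-case excess risk of optimally tuned weight decay is therefore of the order $b^2n^{-1/(l+1)}$. The constants do not depend on the depth or the widths. In terms of the quantity $\varepsilon:=b^{l+1}/\sqrt n$ that governs~\eqref{source}, the penalty turns $\varepsilon$ into $\varepsilon^{2/(l+1)}$.

If the constraint is tuned as well, the difference between the two methods does not even vanish.

\begin{corollary}[Constraint versus penalty]\label{gap}
For the distribution of Theorem~\ref{lower} and $n$ large enough, there is a radius $b$ such that, with probability at least $1-2t$,
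\[
R(f_{\Th})\geq R(\widetilde f_b)+a'
\]
for all tuning parameters and all local minimizers $\Th$ of~\eqref{objective}. Here $a'>0$ depends only on $h$, $l$, and~$t$.
\end{corollary}

The distribution in Theorem~\ref{lower} is high-dimensional and changes with~$n$. For global minimizers of wide networks, neither feature is needed for a slowdown.

\begin{theorem}[Gaussian data]\label{gauss}
Let $h$ be admissible, $l\geq16$, and $\epsilon>0$. Let $f^*\not\equiv0$ be any fixed network on $\R^2$ with $l$ hidden layers, and let $y=f^*(x)+\xi$ with independent $x\sim\mathcal N(0,I_2)$ and $\xi\sim\mathcal N(0,1)$. Assume that all widths in~\eqref{objective} are at least $3n$. With probability tending to one, for all tuning parameters simultaneously, every global minimizer $\Th$ satisfies
\[
R(f_{\Th})\geq R(f^*)+n^{-8/(l+1)-\epsilon}\,.
\]
\end{theorem}

\noindent
Since $8/(l+1)<1/2$, this is polynomially slower than the rate that~\eqref{source} gives for the constrained estimator on the same data.

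\section{Proofs}\label{sec:proofs}

Throughout this section, we write $L:=l+1$, $\alpha:=2/L$, and $N(\Theta):=\prod_{j=0}^l\nF{\Theta^j}$.

\subsection{Proof of Theorem~\ref{stability}}

\begin{proof}
The plan is to show that the network is linear on the data and then to shift scale between the first layer and the others. We repeatedly use that multiplying the $k$th column of $\Theta^0$ by a positive number multiplies $v_k$ by that number and leaves the other coordinates of $v$ unchanged.

\step1 We show that $\sigma_kv_k\in[0,1]$, that the $k$th column of $\Theta^0$ vanishes if $v_k=0$, and that $v\neq0$.

Suppose that the $k$th column is nonzero and $\sigma_kv_k\notin(0,1]$. Shrinking the column slightly increases none of the absolute residuals and decreases the penalty, which contradicts local minimality. This proves the first two claims. If $v=0$, then $\Theta^0=0$. The other layers can then be shrunk without changing the network, which forces $\Theta=0$.

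\step2 We show that all weights are nonnegative.

Otherwise, let $j$ be the largest index for which $\Theta^j$ has a negative entry, and increase that entry slightly. The penalty decreases strictly. When the network is evaluated at $e_k$, the vector that $\Theta^j$ multiplies is nonnegative, and all later layers are monotone. The new values therefore satisfy $v'_k\geq v_k$. If $v_k=0$, the $k$th column of $\Theta^0$ is still zero, so that $v_k'=0$. If $v_k>0$, we multiply that column by $v_k/v_k'\leq1$. This restores $v$ and does not increase the penalty. The total perturbation can be made arbitrarily small, which contradicts local minimality.

\step3 We show~\eqref{fits}.

By Step~2, $v^\top=u^\top\Theta^0$ with $u^\top:=\Theta^l\cdots\Theta^1$, and $u$ is nonnegative and nonzero. Moving $\Theta^0$ along the segment towards $uv^\top/\|u\|_2^2$ preserves nonnegativity and~$v$, and it strictly decreases $\nF{\Theta^0}$ unless the two matrices coincide. Hence, $\Theta^0=uv^\top/\|u\|_2^2$. Define
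\[
\mu:=2\lambda_0/\|u\|_2^2\qquad\text{and}\qquad Q:=\sum_{j=1}^l\lambda_j\nF{\Theta^j}^2\,.
\]
For $\bar v\in[0,\infty)^d$ and $z\in\R$, multiply each of $\Theta^1,\dots,\Theta^l$ by $e^{z/(2l)}$ and replace $\Theta^0$ by $e^{-z/2}u\bar v^\top/\|u\|_2^2$. The new network maps $e_k$ to $\bar v_k$. Up to an additive constant, its objective value is
\[
G(\bar v,z):=\frac1n\sum_{k=1}^d\Bigl(m_kh(1-\sigma_k\bar v_k)+(n_k-m_k)h(\sigma_k\bar v_k)\Bigr)+\frac\mu2e^{-z}\|\bar v\|_2^2+Qe^{z/l}\,.
\]
The new parameters depend continuously on $(\bar v,z)$ and equal $\Theta$ at $(v,0)$, so $(v,0)$ is a local minimizer of $G$. In particular, $\sigma_kv_k$ is a local, hence global, minimizer on $[0,1]$ of the convex function
\[
\omega\mapsto r_kh(1-\omega)+\frac{\sigma_k^2(n_k-m_k)}{n\mu}h(\omega)+\frac{\omega^2}2\,.
\]
For pure $k$, this minimizer is $w(r_k)$. For every $k$, the derivative on $(0,1)$ is at least $\omega-r_k$, so the minimizer is at most $r_k$.

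\step4 We show~\eqref{stable}.

Stationarity in $z$ gives $Q/l=\mu\|v\|_2^2/2$. Put $v_k(z):=w(r_ke^z)/\sigma_k$ for pure $k$ and $v_k(z):=v_k$ otherwise. This curve is continuous with $v(0)=v$, and each pure coordinate is the unique minimizer of $G(\cdot,z)$ in that coordinate over $[0,1/\sigma_k]$. The envelope theorem yields
\[
\frac{d}{dz}G\bigl(v(z),z\bigr)=-\frac\mu2e^{-z}\|v(z)\|_2^2+\frac Qle^{z/l}=\frac\mu2e^{-z}\Bigl(e^{(1+1/l)z}\|v\|_2^2-\|v(z)\|_2^2\Bigr)\,.
\]
The last bracket vanishes at $z=0$, and its right derivative there is
\[
\Bigl(1+\frac1l\Bigr)\|v\|_2^2-2\sum_{k\text{ pure}}q(r_k)v_k^2\,.
\]
If this number were negative, $G(v(z),z)$ would be strictly decreasing for small $z\geq0$, contradicting local minimality.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}

\begin{proof}
We distribute the signal strengths according to a power law whose exponent is just above $1+1/l$. The signals' contribution to~\eqref{stable} then reduces to a boundary term, which the corrupted outputs outweigh.

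We may assume that $h$ is normalized. Indeed, $z\mapsto h(y_0z)/(y_0h'(y_0))$ is normalized, and if $(y,x)$ proves the theorem for that loss, then $(y_0y,y_0x)$ proves it for $h$, because the networks are positively homogeneous. Note that now $0<h(z)\leq1$ for $z\in(0,1]$.

By~\eqref{wq}, there is an $r_0>0$ such that $q(r)\geq0.95$ and $w(r)\geq0.9r$ for all $r\leq r_0$. Define
\[
\rho:=\frac{h(w(r_0))}4\,,\qquad\delta:=10^{-7}\rho^2\,,
\]
which depend only on $h$, and
\[
\eta:=\frac1{\log n}\,,\qquad p_0:=1+\frac1l\leq\frac32\,,\qquad p:=p_0e^{4\eta}\,,\qquad\tau:=\frac\delta l\,n^{-1/L}\,.
\]
We take $n$ large throughout; in particular, $p\leq2$, $\tau n\geq1$, and $e^{4\eta}\leq1+5\eta$. Since $\tau n=(\delta/l)n^{1/p_0}$, we have
\begin{equation}\label{taun}
(\tau n)^p\leq\frac\delta l\,n^{1+5\eta}\leq\frac{150\,\delta n}l\,.
\end{equation}

\step1 We construct the distribution.

Let $\nu$ be the measure on $(0,\infty)$ with density $p\tau^pc^{-p-1}$, so that $\nu([c,\infty))=(\tau/c)^p$. For $j\in\mathbb Z$, put $c_j:=\tau e^{j\eta}$, $I_j:=[c_j,c_{j+1})$, and $\nu_j:=\nu(I_j)$. Let $J$ be the set of those $j$ for which $I_j$ meets $[1/n,2^l\tau]$. Then $|J|=O(\log^2n)$, and $\bigcup_{j\in J}I_j=[c_-,c_+)$ with $e^{-\eta}/n\leq c_-\leq1/n$ and $c_+\geq2^l\tau$.

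Among the $2n$ coordinates, we reserve $|J|$ \emph{signal coordinates}, which we index by $J$, and $n$ \emph{noise coordinates}. The distribution is as follows.
\begin{itemize}
\item For each $j\in J$, with probability $\pi_j:=e^{-\eta/2}c_j\nu_j$, we set $y=1$ and $x=\sigma_je_j$, where $\sigma_j:=\nu_j^{-1/2}$.
\item For each noise coordinate $k$, with probability $1/(100n)$, we set $x=e_k$. The output is then $1$ (``corrupted'') with probability $\rho$ and $0$ otherwise.
\item With the remaining probability, $(y,x)=(0,0)$.
\end{itemize}
All samples are orthogonal, with $\sigma_k:=1$ outside the signal coordinates. The distribution is well defined, because $p/(p-1)\leq l+1$ and~\eqref{taun} give
\begin{equation}\label{mass}
\sum_{j\in J}\pi_j\leq\int_{c_-}^\infty c\,d\nu=\frac p{p-1}\tau^pc_-^{1-p}\leq(l+1)e^\eta\frac{(\tau n)^p}n\leq300\,\delta\,.
\end{equation}
Moreover, $E\|x\|_2^2\leq1/100+|J|2^l\tau\leq1$. Finally, $\nu_j=(\tau/c_j)^p(1-e^{-p\eta})$ and $c_j\leq2^l\tau$ imply that $\sigma_j^2\leq2\cdot4^l\log n$ and $\pi_j\geq2^{-l-2}\tau\eta$.

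\step2 We prove (i).

Put $c_*:=\max\{\tau b^{-2L/p},1/n\}\leq\tau$. Let $\theta\in\R^{2n}$ have the entries $\theta_j:=1/\sigma_j$ at the signal coordinates with $c_j\geq c_*$ and zeros elsewhere. Then $\|\theta\|_2^2\leq\nu([c_*,\infty))\leq b^{2L}$, so $f^*(x):=(\theta^\top x)_+$ can be realized in $\mathcal M_b$ with one neuron per layer. This network is exact on the selected signals and zero on the rest of the support. The selected intervals cover $[e^\eta c_*,2^lc_*)$, and $l(p-1)\geq1$. Therefore,
\[
\frac{R(0)-R(f^*)}{h(1)}\geq e^{-3\eta/2}\int_{e^\eta c_*}^{2^lc_*}c\,d\nu\geq e^{-3\eta/2}\frac p{p-1}\Bigl(e^{-\eta}-\frac12\Bigr)\tau\Bigl(\frac\tau{c_*}\Bigr)^{p-1}\geq\frac{l\tau}2\Bigl(\frac\tau{c_*}\Bigr)^{p-1}\,,
\]
where the last inequality uses $p/(p-1)\to l+1$. Since $(p-1)/p\geq1/L$ and $1\leq b^2\leq n^{1/L}$,
\[
(\tau/c_*)^{p-1}\geq\min\bigl\{b^2,(\tau n)^{1/l}\bigr\}=\min\bigl\{b^2,(\delta/l)^{1/l}n^{1/L}\bigr\}\geq\sqrt\delta\,b^2/2\,.
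\]
Hence, $R(0)-R(f^*)\geq h(1)\delta^{3/2}b^2n^{-1/L}/4$.

\step3 We identify an event whose probability tends to one.

Let $S:=\sum_km_k$ and $U:=\sum_km_k(n_k-1)$, where both sums run over the noise coordinates. The event is
\begin{equation}\label{event}
S\geq\frac{\rho n}{200}\,,\qquad U\leq\frac S{50}\,,\qquad e^{-\eta/2}\leq\frac{n_j}{n\pi_j}\leq e^{\eta/2}\ \text{ for all }j\in J\,.
\end{equation}
The variable $S$ is binomial with mean $\rho n/100$. The variable $U$ counts the ordered pairs of distinct observations with the same input whose first member is corrupted, so $EU\leq\rho n/10^4$. Its variance is $O(n)$: disjoint pairs are independent, and two or three given observations share a noise coordinate with probability at most $1/n$ or $1/n^2$, respectively. Chebyshev's inequality thus gives the first two conditions. It also bounds the probability that the third one fails by
\[
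\sum_{j\in J}P\bigl\{|n_j/(n\pi_j)-1|>\eta/4\bigr\}\leq\sum_{j\in J}\frac{16}{n\pi_j\eta^2}=O\bigl(n^{-1+1/L}\log^5n\bigr)\,.
\]
The event involves neither the tuning parameters nor the widths.

From now on, we assume~\eqref{event}, fix a nonzero local minimizer $\Th$, and take $v$ and $\mu$ from Theorem~\ref{stability}. We write $r:=1/(n\mu)$. A noise coordinate is \emph{isolated} if $m_k=n_k=1$. There are at least $S-U\geq0.98S$ isolated coordinates, and each of them is pure with $v_k=w(r)$.

\step4 We show that
\[
\sum_{j\in J}\bigl(2q(r_j)-p_0\bigr)v_j^2\geq-113\,\delta nr^2\,.
\]

All signal coordinates are pure, so $v_j^2=\nu_jw(r_j)^2$. By~\eqref{event}, $\mu r_j=\sigma_j^2n_j/n\in[e^{-\eta}c_j,c_j]$. Hence, $e^{-2\eta}c/\mu\leq r_j\leq c/\mu$ for all $c\in I_j$, and~\eqref{wq} gives
\[
q(r_j)\geq q(c/\mu)\qquad\text{and}\qquad e^{-4\eta}w(c/\mu)^2\leq w(r_j)^2\leq w(c/\mu)^2\,.
\]
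We use 1.~these bounds and $p_0=e^{-4\eta}p$, 2.~the fact that the locally Lipschitz function $c\mapsto c^{-p}w(c/\mu)^2$ has right derivative $(2q(c/\mu)-p)w(c/\mu)^2c^{-p-1}$, 3.~the inequality $w(c_-/\mu)\leq c_-/\mu$, and 4.~$c_-\leq1/n$ and $p\leq2$ to obtain
\begin{align*}
\sum_{j\in J}\bigl(2q(r_j)-p_0\bigr)v_j^2
&\geq e^{-4\eta}\int_{c_-}^{c_+}\bigl(2q(c/\mu)-p\bigr)w(c/\mu)^2\,d\nu(c)\\
&=p_0\tau^p\Bigl(c_+^{-p}w(c_+/\mu)^2-c_-^{-p}w(c_-/\mu)^2\Bigr)\\
&\geq-p_0\tau^pc_-^{2-p}/\mu^2\\
&\geq-p_0(\tau n)^pr^2\,.
\end{align*}
The claim follows from~\eqref{taun}, $p_0\leq3/2$, and $l\geq2$.

\step5 We show that $r>r_0$.

Suppose that $r\leq r_0$, and let $D$ be the left-hand side of~\eqref{stable} minus its right-hand side. Each isolated coordinate contributes
\[
\bigl(2q(r)-p_0\bigr)w(r)^2\geq0.4\cdot0.81\,r^2\geq0.32\,r^2
\]
to $D$. By~\eqref{fits}, coordinates with $m_k=0$ contribute nothing. The remaining noise coordinates have $n_k\geq2$, and each contributes at least
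\[
-p_0v_k^2\geq-\tfrac32m_k^2r^2\geq-3m_k(n_k-1)r^2\,.
\]
Together with Step~4 and~\eqref{event}, this gives
\[
\frac D{r^2}\geq0.32\cdot0.98\,S-3U-113\,\delta n\geq\frac S4-113\,\delta n\geq\Bigl(\frac\rho{800}-113\,\delta\Bigr)n>0\,,
\]
which contradicts Theorem~\ref{stability}.

\step6 We prove (ii).

Given $x=e_k$ for a noise coordinate $k$, the expected loss of $f_{\Th}$ minus that of the zero network is
\[
(1-\rho)h(v_k)+\rho\bigl(h(1-v_k)-h(1)\bigr)\geq\tfrac34h(v_k)-\rho\,1\{v_k\neq0\}\,.
\]
At most $S$ noise coordinates have $v_k\neq0$. By Step~5, the isolated ones have $h(v_k)\geq h(w(r_0))=4\rho$. By~\eqref{mass}, the signals can lower the risk by at most $300\delta$. Hence,
\[
R(f_{\Th})-R(0)\geq\frac{0.98S\cdot3\rho-\rho S}{100n}-300\,\delta\geq\frac{\rho^2}{20\,000}-300\,\delta=200\,\delta\,.
\]
Both parts of the theorem thus hold with $a:=h(1)\delta^{3/2}/4$.
\end{proof}

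\subsection{An Auxiliary Result}

The remaining proofs use two standard facts. The first goes back at least to \citet{Neyshabur15}, and the second follows the route of \citet{Lederer20}. Define
\[
Z(B):=\sup_{N(\Theta)\leq B}\bigl|(R-\Rn)(f_\Theta)-(R-\Rn)(0)\bigr|\,.
\]

\begin{lemma}[Rescaling and uniform deviations]\label{aux}
Let $h$ be $c_h$-Lipschitz and $l\geq2$.
\begin{enumerate}
\item[(i)] With $\kappa:=L(\lambda_0\cdots\lambda_l)^{1/L}$, every global minimizer $\Th$ of~\eqref{objective} satisfies
\[
\Rn(f_{\Th})+\kappa N(\Th)^\alpha\leq\Rn(f_\Theta)+\kappa N(\Theta)^\alpha\qquad\text{for all }\Theta\,.
\]
\item[(ii)] If $E|y|<\infty$ and $E\|x\|_2^2\leq s_x^2$, then $EZ(B)\leq8c_hs_xB\sqrt{L/n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the inequality of arithmetic and geometric means, the penalty is at least $\kappa N(\Theta)^\alpha$. Equality can be reached without changing $f_\Theta$ or $N(\Theta)$, by rescaling the layers if $N(\Theta)>0$ and by passing to $\Theta=0$ otherwise. This gives~(i).

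For (ii), symmetrization and the contraction principle \citep[Theorem~4.12]{Ledoux91} bound $EZ(B)$ by $4c_h$ times the expected Rademacher complexity of the symmetric class $\{f_\Theta:N(\Theta)\leq B\}$. By \citet[Theorem~1]{Golowich18}, this complexity is, for given inputs, at most $B(\sqrt{2L\log2}+1)(\sum_i\|x_i\|_2^2)^{1/2}/n$. Jensen's inequality and $\sqrt{2L\log2}+1\leq2\sqrt L$ complete the proof.
\end{proof}

\subsection{Proofs of Theorem~\ref{upper} and Corollary~\ref{gap}}

\begin{proof}[Proof of Theorem~\ref{upper}]
The penalty dominates the stochastic error up to a certain norm $B$, and beyond that norm it exceeds the empirical risk of the zero network. Put
\[
\gamma:=8c_hs_x\sqrt{L/n}\,,\qquad B:=\frac{c_hs_y}{10\gamma}\,,\qquad\kappa_0:=\frac{20\gamma B^{1-\alpha}}t=\frac{2c_hs_y}{tB^\alpha}\,.
\]
Since $\alpha\leq2/3$, we have $2\cdot80^\alpha L^{1/L}\leq54$, that is, $\kappa_0\leq\kappa$.

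\step1 We show that, with probability at least $1-t$,
\[
\Rn(0)\leq\kappa B^\alpha\qquad\text{and}\qquad Z(B')\leq\kappa(B')^\alpha\ \text{ for all }B'\in[0,B]\,.
\]

Markov's inequality gives $\Rn(0)\leq2c_hs_y/t=\kappa_0B^\alpha$ with probability at least $1-t/2$. For $B_j:=2^{-j}B$, Lemma~\ref{aux}(ii) gives
\[
E\sum_{j\geq0}\frac{Z(B_j)}{B_j^\alpha}\leq\gamma B^{1-\alpha}\sum_{j\geq0}2^{-j/3}\leq5\gamma B^{1-\alpha}\,.
\]
The sum is therefore at most $\kappa_0/2$ with probability at least $1-t/2$. In that case, every $B'\in(B_{j+1},B_j]$ satisfies $Z(B')\leq\kappa_0B_j^\alpha/2\leq\kappa_0(B')^\alpha$. Finally, $Z(0)=0$.

\step2 We show that, on this event, $R(f_{\Th})\leq R(f_\Theta)+2\kappa N(\Theta)^\alpha$ for all $\Theta$.

Lemma~\ref{aux}(i) with $\Theta=0$ gives $N(\Th)\leq B$. If $N(\Theta)\leq B$, Step~1 and Lemma~\ref{aux}(i) then yield
\[
R(f_{\Th})-R(f_\Theta)\leq\Rn(f_{\Th})-\Rn(f_\Theta)+\kappa N(\Th)^\alpha+\kappa N(\Theta)^\alpha\leq2\kappa N(\Theta)^\alpha\,.
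\]
In particular, $R(f_{\Th})\leq R(0)\leq c_hs_y\leq\kappa B^\alpha$, which settles the case $N(\Theta)>B$. The theorem follows because $N(\Theta)^\alpha\leq b^2$ on $\mathcal M_b$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{gap}]
Choose $b^L=\varepsilon\sqrt n$ with a fixed $\varepsilon\in(0,1)$. By Theorem~\ref{lower}(i), Lemma~\ref{aux}(ii), and Markov's inequality, with probability at least $1-t$,
\[
R(\widetilde f_b)\leq R(f^*)+2Z(b^L)\leq R(0)-a\varepsilon^\alpha+16c_h\sqrt L\,\varepsilon/t\,.
\]
Since $\alpha<1$, we can choose $\varepsilon=\varepsilon(h,l,t)$ such that the right-hand side is at most $R(0)-a\varepsilon^\alpha/2$. On the event of Theorem~\ref{lower}(ii), all local minimizers have risk at least $R(0)$.
\end{proof}

\subsection{Proof of Theorem~\ref{gauss}}

\begin{proof}
We show that a minimizer with small risk cannot fit the noise. This forces a large tuning parameter, and then shrinking the minimizer improves the objective. The idea that fitting noise with a controlled norm is harmful in low dimensions is borrowed from \citet{Rakhlin19}.

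The positive constants $c,C$ may change from line to line. They and all $o(\cdot)$ terms depend only on $h$, $l$, $\epsilon$, and $\Theta^*$, where $f^*=f_{\Theta^*}$. For large $n$, we pad $\Theta^*$ with zeros to fit the architecture. We write $\fh:=f_{\Th}$, $\Nh:=N(\Th)$, $N^*:=N(\Theta^*)>0$, and $g:=\fh-f^*$, take $\kappa$ from Lemma~\ref{aux}(i), and put
\[
M:=n^2\log^2n\,,\qquad\beta:=M^{-\alpha}=n^{-4/L+o(1)}\,.
\]

\step1 We show that every network $f$ satisfies
\begin{equation}\label{curvature}
c\,E\min\bigl\{(f-f^*)^2(x),1\bigr\}\leq R(f)-R(f^*)\leq C\,E(f-f^*)^2(x)\,.
\end{equation}

Let $\varphi$ be the standard normal density. The even function $H(u):=Eh(\xi-u)-Eh(\xi)$ satisfies, for $u\geq0$,
\[
H'(u)=\int_0^\infty h'(z)\bigl(\varphi(z-u)-\varphi(z+u)\bigr)dz=2e^{-u^2/2}\int_0^\infty h'(z)\varphi(z)\sinh(uz)\,dz\,.
\]
The first form gives $0\leq H'(u)\leq c_hu$, and the second gives $H'(u)\geq cu$ on $[0,1]$. Since $R(f)-R(f^*)=EH((f-f^*)(x))$, the claim follows.

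\step2 We show that, with probability tending to one, some network with $N(\Theta)\leq M$ interpolates the data.

Let $\vartheta_i$ be the polar angle of $x_i$. Let $\Delta_i$ be the minimum of $1$ and the distance modulo $\pi$ from $\vartheta_i$ to the nearest other sample angle. For $x$ with polar angle $\vartheta_i+\phi$, define
\[
T_i(x):=\frac{\|x\|_2}{\sin\Delta_i}\Bigl(\bigl(\sin(\phi+\Delta_i)\bigr)_++\bigl(\sin(\phi-\Delta_i)\bigr)_+-2\cos\Delta_i\,(\sin\phi)_+\Bigr)\,.
\]
This is a combination of three ReLU neurons with unit weight vectors. It equals $\|x_i\|_2$ at $x_i$ and vanishes whenever $\phi$ has distance at least $\Delta_i$ from $\pi\mathbb Z$. Hence, $\sum_iy_iT_i/\|x_i\|_2$ interpolates. We balance the incoming and outgoing weights of its $3n$ neurons and pass its positive and negative parts through the remaining layers. This gives parameters with
\[
N(\Theta)\leq C\sum_{i=1}^n\frac{|y_i|}{\|x_i\|_2\,\Delta_i}\,.
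\]
Given the angles, $|y_i|/\|x_i\|_2\leq N^*+|\xi_i|/\|x_i\|_2$ has expectation at most $C$. Moreover, $P\{\Delta_i\leq u\}\leq nu$ for $u<1$. Thus, $\min_i\Delta_i\geq n^{-3}$ with probability at least $1-1/n$, and $E\min\{1/\Delta_i,n^3\}\leq Cn\log n$. Markov's inequality gives the claim. By Lemma~\ref{aux}(i), it follows that
\begin{equation}\label{interp}
\Rn(\fh)\leq\kappa/\beta\qquad\text{and}\qquad\Nh\leq M\,.
\end{equation}

\step3 Cut each side of the square $\Sigma:=\{x:\|x\|_\infty=1\}$ into $K$ equal intervals $I$, and put $A:=\int_\Sigma\min\{|g|,1\}$ with respect to arc length. We show that
\begin{equation}\label{sampling}
\sum_I\sup_I\min\{|g|,1\}\leq C\bigl(KA+(\Nh+1)/K\bigr)\,.
\end{equation}

We need that norm-bounded networks are regular along lines. \citet{Nakhleh26} prove sharper results of this type, but a short argument suffices here. Let $|\psi|_*$ be the infimum of $\operatorname{Lip}(\psi_1)+\operatorname{Lip}(\psi_2)$ over all representations $\psi=\psi_1-\psi_2$ with convex $\psi_1,\psi_2$. This is a seminorm, and $|\psi_+|_*\leq2|\psi|_*$ because $\psi_+=\max\{\psi_1,\psi_2\}-\psi_2$. Applying the Cauchy--Schwarz inequality layer by layer gives $|f_\Theta|_*\leq2^lN(\Theta)$. Therefore, the variations $V_I$ of the slope of $g$ within the intervals satisfy $\sum_IV_I\leq C(\Nh+1)$.

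On $I$, the function $g$ is within $V_I|I|$ of an affine function. The modulus of an affine function is at least half of its maximum on at least a quarter of $I$. Hence,
\[
\sup_I\min\{|g|,1\}\leq\frac8{|I|}\int_I\min\{|g|,1\}+9V_I|I|\,,
\]
and summing over $I$ gives~\eqref{sampling}.

\medskip
We now fix the event on which we work. In addition to Step~2, we require that all $|\xi_i|$ and $\|x_i\|_2$ are at most $\log n$, that each of the $4n$ intervals for $K=n$ contains at most $\log n$ of the points $x_i/\|x_i\|_\infty$, and that $Z(2N^*)\leq n^{-1/2}\log n$. This event has probability tending to one, by Gaussian and binomial tail bounds and Lemma~\ref{aux}(ii), and it does not depend on the tuning parameters. Suppose, for a contradiction, that on this event some global minimizer satisfies
\begin{equation}\label{contra}
R(\fh)-R(f^*)<n^{-8/L-\epsilon}\,.
\end{equation}

\step4 We show that $\kappa\geq c\beta$ and $\Nh\leq2N^*$ for large $n$.

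The norm $\|x\|_2$ is independent of $x/\|x\|_\infty$, whose density on $\Sigma$ is bounded from below. Restricting the left-hand side of~\eqref{curvature} to $\|x\|_2\geq\sqrt2$ and using homogeneity, Jensen's inequality, and~\eqref{contra}, we get $A\leq\bar A:=Cn^{-4/L-\epsilon/2}$. Next, since $0\leq h(z)\leq c_h|z|$,
\[
h(\xi_i)-h\bigl(\xi_i-g(x_i)\bigr)\leq c_h\min\bigl\{|\xi_i|,|g(x_i)|\bigr\}\leq c_h\log n\,\min\bigl\{1,|g(x_i/\|x_i\|_\infty)|\bigr\}\,.
\]
We apply~\eqref{sampling} with the smallest multiple $K$ of $n$ that exceeds $((\Nh+1)/\bar A)^{1/2}$. Each interval still contains at most $\log n$ points, so
\[
\Rn(f^*)-\Rn(\fh)\leq C\log^2n\,\biggl(\bar A+\frac{\sqrt{\bar A(\Nh+1)}}n\biggr)\leq o(\beta)\,(1+\Nh^\alpha)\,.
\]
The last inequality uses $1/n=\log n/\sqrt M$ and $\sqrt u\leq u^\alpha$ for $u\in\{\Nh/M,1/M\}\subset[0,1]$.

Since $\beta\Nh^\alpha\leq1$, the right-hand side is $o(1)$. We also have $\Rn(f^*)\geq Eh(\xi)/2>0$ with probability tending to one, and we add this condition to our event. Then $\Rn(\fh)\geq c$, and~\eqref{interp} gives $\kappa\geq c\beta$. Lemma~\ref{aux}(i) with $\Theta=\Theta^*$ now yields $\Nh^\alpha\leq(N^*)^\alpha+o(1)(1+\Nh^\alpha)$, so that $\Nh\leq2N^*$.

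\step5 We derive the contradiction.

By Step~4, $|g|\leq3N^*$ on the unit circle. Homogeneity, \eqref{curvature}, and~\eqref{contra} therefore give
\[
Eg^2(x)=2Eg^2(x/\|x\|_2)\leq C\,E\min\{g^2(x),1\}=o(\beta^2)\,.
\]
Since $f^*\not\equiv0$ and $|\fh(x)|\leq\Nh\|x\|_2$, this also implies that $\Nh\geq c$. For $\zeta\in(0,1)$, we compare $\fh$ with $(1-\zeta)\fh$. We use 1.~$1-(1-\zeta)^\alpha\geq\alpha\zeta$ and Step~4, 2.~Lemma~\ref{aux}(i), 3.~the definition of $Z$ and $R(\fh)\geq R(f^*)$, and 4.~\eqref{curvature} and $8/L<1/2$ to obtain
\begin{align*}
c\beta\zeta&\leq\kappa\Nh^\alpha\bigl(1-(1-\zeta)^\alpha\bigr)\\
&\leq\Rn\bigl((1-\zeta)\fh\bigr)-\Rn(\fh)\\
&\leq R\bigl((1-\zeta)\fh\bigr)-R(f^*)+2Z(2N^*)\\
&\leq C\zeta^2+o(\beta^2)\,.
\end{align*}
For $\zeta:=c\beta/(2C)$, with the constants of this display, we get $c^2\beta^2/(4C)\leq o(\beta^2)$, which is false for large~$n$.
\end{proof}

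\section{Discussion}\label{sec:discussion}

As soon as a network has two hidden layers, the constrained and the penalized forms of weight decay are different statistical methods. The former has the guarantee~\eqref{source} at every depth. The latter has the worst-case rate $n^{-1/(l+1)}$, however it is tuned and whichever local minimizer is selected. Our results thus give a reason to impose the constraint of \citet{Lederer20} literally, for example by projection. The slowdown is not a price of robustness: the proofs of Theorems~\ref{stability} and~\ref{lower} use only monotonicity of the loss outside $[-y_0,y_0]$, so they apply to least squares as well.

Theorem~\ref{lower} uses the fact that~\eqref{source} allows for arbitrary oracles, not only for the minimizer of the risk. In the correctly specified model of Theorem~\ref{gauss}, good local minimizers do exist. To see this, put $Q^*:=\sum_j\nF{(\Theta^*)^j}^2$ and $\lambda_j:=3n^{-1/2}\log n/Q^*$, and minimize~\eqref{objective} over the ball $\sum_j\nF{\Theta^j}^2\leq2Q^*$. By Lemma~\ref{aux}(ii), with probability tending to one, $Z((2Q^*)^{L/2})\leq n^{-1/2}\log n$. The objective is then larger on the boundary than at $\Theta^*$, so the minimizer is interior, and its excess risk is at most $5n^{-1/2}\log n$. In that model, global optimization is therefore polynomially worse than stopping at a suitable local minimizer.

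Several questions remain. We do not treat networks with bias terms, and our lower bounds do not cover saddle points or iterates that are stopped before convergence. We also have not shown that the exponent in Theorem~\ref{gauss} is optimal, nor that this theorem extends to Gaussian inputs in dimension three or higher.

\end{document}
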